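# Observational-Interventional Nonclassicality: A Criterion for All Causal Structures, and Bell Nonlocal States That Escape It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interventions can expose quantum effects that passive observation misses, but the extent of this advantage has been known only for three observed variables or for binary outcomes. We classify all causal structures. Observational and interventional data can be nonclassical if and only if some two confounded variables each have a cause that the other lacks. The criterion can be checked in polynomial time, and whenever it holds, one copy of any CHSH-violating state suffices. We then show that interventions cannot replace a Bell test. There are Bell nonlocal states whose observational and interventional data in the instrumental scenario are classical for all measurements, even if the second party is trusted. In particular, outcome communication can explain every correlation of a Bell nonlocal state.

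## I. Introduction

Bell's theorem exhibits one causal structure in which quantum common causes outperform classical ones [1]. Others have followed, among them the triangle [2], instrumental [3,4] and unrelated-confounders [5] scenarios. Fritz [2] and Henson, Lal and Pusey [6] asked which structures have such a gap. For passive observation, the answer has been worked out case by case up to six nodes [7].

Interventions supply more data, and they can certify nonclassicality when the observed distribution is classical [8]. Poderini *et al.* [9] combined all observational and interventional probabilities into a single object. They showed that it is a projection of the correlations of an *exogenized* graph, in which manipulated nodes are split into an output and a free input. For the instrumental scenario with binary outcomes, the projection is invertible and the experiment is equivalent to a Bell test. In general it loses information. This leaves two questions. In which causal structures do interventions reveal nonclassicality? And do they reveal it for every state for which the exogenized graph does?

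Lauand, Bekele and Wolfe [10] answered the first question for three observed variables and parentless latent nodes, by going through the 46 possible structures. On the second, Vieira *et al.* [11] proved that communicating a *binary* outcome does not help a local model of a state, and they left open the case of more outcomes. Related work studies which classical structures interventions can distinguish [12], and interventions on latent systems [13].

Here we answer both questions. A simple graphical condition decides the first one for every directed acyclic graph (DAG), including those whose latent nodes have parents. The same condition characterizes the exogenized graphs with a quantum gap, and those with a post-quantum gap. At the level of causal structures, therefore, the projection loses nothing. At the level of states it does: we construct Bell nonlocal states that violate no instrumental, hybrid or interventional steering inequality.

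Sec. II sets up the framework, and Sec. III proves the classification. Sec. IV constructs the states, and Sec. V carries that result to other graphs. Sec. VI discusses what remains open. A sampling rule needed in Sec. IV is given in Appendix A.

## II. Causal structures and interventions

Let $G$ be a DAG with latent nodes and a set $U$ of observed nodes with finite alphabets. In a *classical model*, each node is a function of its parents and of independent noise. In a *quantum model* [6], edges leaving an observed node carry its value, and edges leaving a latent node carry finite-dimensional quantum systems. Latent nodes apply channels and observed nodes apply POVMs, both controlled by the incoming values.

The exogenized graph $G^*$ splits each $v\in U$ into an output $o_v$, which keeps the incoming edges, and an input $z_v$, which keeps the outgoing ones. A model on $G$ defines a distribution $q(o|z)$ on $G^*$. Its *data* are the probabilities

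$$
p\big(o_T\,|\,\mathrm{do}(z_{U\setminus T})\big)=q\big(o_T\,|\,z_T=o_T,\ z_{U\setminus T}\big),\qquad T\subseteq U, \tag{1}
$$

where $T=U$ is passive observation. The data are *classical* if a single classical model reproduces all of them. We say that $G$ has an *interventional gap* if, for some alphabets, some quantum model has nonclassical data.

We use the latent projection of Evans [14]. One node *reaches* another if there is a directed path from the first to the second whose interior nodes are all latent. For observed nodes we then write $u\to v$. A *face* is a subset of $U$ that is a singleton or whose members are all reached by one latent node. A *facet* is a maximal face. Distinct nodes are *confounded*, written $u\sim v$, if $\{u,v\}$ is a face. The *cause set* of $v$ is

$$
K(v)=\{u\in U: u\to v\}\ \sqcup\ \{\text{facets } F: v\in F\}.
$$

A distribution $q$ is classical exactly when it is the law of outputs

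$$
O_v(z)=f_v\big((z_u)_{u\to v},\,(\lambda_F)_{F\ni v}\big) \tag{2}
$$

with one independent *source* $\lambda_F$ for each facet. To see this, substitute away the latent nodes. Each noise variable then affects only the outputs in one face, and can be assigned to a facet containing that face. Conversely, latent nodes can forward whatever they receive. Forwarding also lets any face share a quantum state.

Every classical or quantum $q$ has two further properties:

- **(a)** The marginal on $S\subseteq U$ depends only on the inputs $z_u$ with $u\to v$ for some $v\in S$.
- **(b)** If no facet meets both $S$ and $T$, then $o_S$ and $o_T$ are independent given $z$.

Both follow by tracing out the nodes of $G^*$ that are not ancestors of the outputs concerned.

The next lemma identifies a part of $q$ that survives the projection (1). Its binary case is known [9,10,15]. Call $v\in S$ *terminal* if there is no $w\in S$ with $v\to w$.

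**Lemma 1.** *Fix $S\subseteq U$ and $z$. The data determine the joint law, under $q(\cdot|z)$, of the outputs of the terminal nodes of $S$ and the indicators $[o_v=z_v]$ of its other nodes. If those other nodes are binary, the data determine $q(o_S|z)$.*

*Proof.* Let $S_0$ be the set of terminal nodes, and let $T\subseteq S\setminus S_0$. By (a), $q(o_T=z_T,\,o_{S_0}|z)$ is unchanged when $z_{S_0}$ is replaced by $o_{S_0}$. It is therefore one of the numbers (1). Inclusion-exclusion over $T$ gives the joint law. ∎

## III. Characterization of the causal structures with an interventional gap

Call $A,B\in U$ a *crossed pair* if $A\sim B$ and neither of $K(A)$, $K(B)$ contains the other. In the instrumental scenario $X\to A\to B$, with facet $F=\{A,B\}$, the cause sets are $\{X,F\}$ and $\{A,F\}$, so $A,B$ are crossed. There are at most as many facets as nodes, so crossed pairs can be found in polynomial time.

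**Theorem 1.** *For every DAG $G$, the following are equivalent.*

1. *$G$ has a crossed pair.*
2. *For every state $\omega$ violating the CHSH inequality, there is a model with nonclassical data whose only quantum resource is one copy of $\omega$. All its observed variables are binary, except for at most two that take at most four values.*
3. *$G$ has an interventional gap.*
4. *Some quantum distribution on $G^*$ is nonclassical.*
5. *Some distribution satisfying (a) and (b) is nonclassical.*

The implications $2\Rightarrow3\Rightarrow4\Rightarrow5$ are immediate. We prove $5\Rightarrow1$ in Sec. III A and $1\Rightarrow2$ in Secs. III B–D.

### A. Classical simulation without crossed pairs

Suppose that no pair is crossed, and let $q$ satisfy (a) and (b). Order $U$ by nondecreasing $|K(v)|$, and let $L(v)$ be the set of earlier nodes confounded with $v$. Then $K(u)\subseteq K(v)$ for every $u\in L(v)$, so every facet meeting $L(v)$ contains $v$. Hence $L(u)\subseteq L(v)$ for $u\in L(v)$, and no facet meets both $L(v)\cup\{v\}$ and the remaining earlier nodes. The chain rule and (b) give

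$$
q(o|z)=\prod_{v}q\big(o_v\,|\,o_{L(v)},z\big),
$$

where conditionals on null events are taken to be uniform. By (a), the factor for $v$ depends only on the inputs in $K(v)$.

Give each node an independent uniform seed, stored in a facet that contains the node, and use the seed to sample that node's factor. Node $v$ sees the seeds and the inputs of all nodes in $L(v)$. It can therefore recompute their outputs in order and then compute its own. This is a model of the form (2). ∎

### B. Certifying private settings

For the converse we embed a CHSH test in $G$. Following Fritz [2], we use perfect correlations to force the settings to be independent of the shared sources. The new difficulty is that a node whose output we record also passes that output to its children. Only the information in Lemma 1 is then available.

**Lemma 2.** *(i) A variable that is almost surely a function of each of several subfamilies of the sources is almost surely a function of their intersection.*

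*(ii) Let $\alpha,\beta,\gamma$ be independent. Suppose that events $E_1(\alpha,\gamma)$ and $E_2(\beta,\gamma)$ intersect, up to a null set, in an event $E(\alpha,\beta)$ of positive probability. Then, up to null sets, neither $E_1$ nor $E_2$ depends on $\gamma$.*

*Proof.* (i) By independence, composing the conditional expectations onto two subfamilies gives the conditional expectation onto their intersection. (ii) For almost every $\gamma$, the event $E$ is the product of the sections of $E_1$ and $E_2$. A rectangle of positive measure determines its sides. ∎

Consider two nodes $A,B$ in a model (2). A *private setting* of $A$ is either an input that does not enter $f_B$, or a fixed function of a group of sources that do not enter $f_B$. Private settings of $B$ are defined symmetrically.

Suppose that $x$ and $y$ are private settings of $A$ and $B$, built from different inputs or disjoint groups, and that all other inputs are fixed. Then the outputs of $A$ and $B$, given $x$ and $y$, are Bell local: the sources outside the groups serve as the hidden variable. For uniform bits $x,y$, output bits $a,b$ therefore win the CHSH game $a\oplus b=xy$ with probability at most $3/4$.

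From now on, $A$ and $B$ share $\omega$. Unless stated otherwise, they obtain $a$ and $b$ from measurements that win with probability $w>3/4$. Nodes not mentioned output a constant, and inputs not mentioned are fixed. We fix a topological order, assume that a model (2) reproduces the data, and derive a contradiction.

### C. Structures with a minimal non-face of at least three nodes

Suppose that $S$ is not a face, that all its proper subsets are faces, and that $|S|\ge3$. Let $A$ and $B$ be its last two nodes, in that order, and put $W=S\setminus\{A,B\}$. Divide the sources into three groups:

- $\alpha$, the facets containing $W\cup\{B\}$;
- $\beta$, the facets containing $W$ but not $B$;
- $\gamma$, all the others.

Then $\alpha$ does not enter $f_A$, and $\beta$ does not enter $f_B$. In both strategies below, all nodes of $W$ output the same bit $c$. By Lemmas 1 and 2(i), the classical model has $c=c(\alpha,\beta)$. By the choice of order, neither $c$ nor $O_A$ depends on $z_A$.

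*Case $A\not\to B$.* Distribute a uniform bit $x$ to $S\setminus\{B\}$ and a uniform bit $y$ to $S\setminus\{A\}$. Let $A$ output $(x,a)$ and $B$ output $(y,b)$, and let $c=xy$, as in [16]. Both $A$ and $B$ are terminal, so Lemma 1 fixes the joint law on $S$. The classical model thus satisfies $\{c=1\}=\{x=1\}\cap\{y=1\}$. Lemma 2(ii) gives $x=x(\beta)$ and $y=y(\alpha)$. These are private settings, which contradicts $w>3/4$.

*Case $A\to B$.* Distribute $x$ to $S\setminus\{B\}$, and let $c=x$. Let $A$ and $B$ share a bit $s$ with $P(s=1)=\eta$, where $0<2\eta<w-3/4$. Node $A$ outputs a third symbol $*$ if $s=x=1$, and outputs $a$ otherwise. Node $B$ outputs $(s,b)$, using the setting $y=z_A$, or $y=0$ if $z_A=*$.

At $z_A=*$, Lemma 1 shows that the classical model satisfies $\{O_A=*\}=\{c=1\}\cap\{s=1\}$. The left side does not depend on $\alpha$. By Lemma 2(ii), $c=c(\beta)$, so $c$ is a private setting of $A$.

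At $z_A=y\in\{0,1\}$, put $a_y=y$ if $O_A=y$, and $a_y=1-y$ otherwise. By Lemma 1, the triple $(c,a_y,b)$ has its quantum law, so $(a_y,b)$ wins with probability at least $w-\eta$. Let $a'$ be $O_A$ with $*$ replaced by $0$. It does not depend on $y$, and it differs from $a_y$ with probability at most $\eta$. Hence $(a',b)$ wins with probability at least $w-2\eta>3/4$. Since $c$ and $z_A$ are private settings, this is a contradiction.

### D. The remaining structures

If there is no such $S$, then every set of pairwise confounded nodes is a face. Let $A,B$ be a crossed pair. A facet containing $A$ but not $B$ must, by maximality, contain a node not confounded with $B$. So there is a node $C$ of one of two types:

- *direct*: $C\to A$ and $C\not\to B$;
- *latent*: $C\sim A$, $C\ne B$ and $C\not\sim B$.

There is likewise a node $D$ for $B$. If $C$ is direct, $A$ uses the setting $x=z_C$. If $C$ is latent, it shares a uniform bit $x$ with $A$ and outputs it. The setting $y$ comes from $D$ in the same way. We apply Lemma 1 to the set consisting of $A$, $B$ and whichever of $C,D$ are of latent type. Only the last node of this set will ever be non-binary, so its full joint law is fixed.

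*Both direct.* The inputs $z_C$ and $z_D$ are distinct private settings, and we are done.

*Both latent.* The four nodes are distinct. If $C\not\sim D$, the outputs of $C$ and $D$ are private settings built from disjoint groups.

If $C\sim D$, the confounding relations form a chordless cycle $A,B,D,C$. By its symmetry we may assume that $B$ is last, and we let $B$ output $(y,b)$. By Lemma 2(i), $y$ depends only on facets containing both $B$ and $D$. Such facets contain neither $A$ nor $C$. Thus $O_C$ and $y$ are again private settings built from disjoint groups.

*One of each type.* By symmetry, let $C$ be latent and $D$ direct. The output $O_C(y)$ depends only on $y=z_D$ and on sources that do not enter $f_B$. It suffices to force $O_C(0)=O_C(1)$ almost surely, which is automatic if $D\not\to C$.

If $D\to C$, the hypotheses are symmetric in $B$ and $C$, so we may assume that $B$ comes after $C$. If $A$ comes after $B$, let $A$ output $(x,a)$. Then $O_C(y)$ equals the first output of $A$, which does not depend on $y$.

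Otherwise $B$ is last. Let $A$ and $B$ share a bit $s$ with $P(s=1)=2/3$. If $s=0$, they measure $\omega$. If $s=1$, they set $a=x$ and $b=0$, which wins with probability $3/4$. The overall winning probability is $1/2+w/3>3/4$. Node $B$ outputs $(s,b)$.

In the classical model, let $E_y$ be the event that $B$ reports $s=1$ at input $y$. Then $P(E_0\cap E_1)\ge1/3$, and on this event $O_C(0)=O_A=O_C(1)$ almost surely. Since $B$ and $C$ share no source, $E_0\cap E_1$ is independent of the event $\{O_C(0)\ne O_C(1)\}$. The latter is therefore null.

This completes the proof of Theorem 1. ∎

As a check, 17 of the 46 latent projections on three observed nodes have a crossed pair. This agrees with the 16 structures found in [10] together with the triangle.

## IV. Bell nonlocality that interventions cannot reveal

We now turn from graphs to states. In the instrumental scenario, Alice measures her share of $\rho$, and Bob learns her outcome $a$, or the value imposed by an intervention.

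Call a positive operator $\rho$ *instrumentally classical* if the following holds. For every finite outcome set, there are weights $\mu_\lambda\ge0$ and states $\rho_{a,\lambda}$ such that every POVM $M$ has a response function $p(a|M,\lambda)$ with

$$
\operatorname{tr}_A[(M_a\otimes\mathbb 1)\rho]=\sum_\lambda\mu_\lambda\,p(a|M,\lambda)\,\rho_{a,\lambda},\qquad
\operatorname{tr}_A\rho=\sum_\lambda\mu_\lambda\,\rho_{a,\lambda} \tag{3}
$$

for all $a$. These operators form a convex cone that contains the separable ones.

If Bob applies a channel depending on $a$, then (3) gives a classical model for the extended assemblage of [9], and hence for instrumental steering [17]. If he measures, it gives classical data. If his measurement also depends on an input of his own, it gives a local model with outcome communication in the sense of [11].

**Theorem 2.** *There is a nonempty open set of states on $\mathbb C^{16}\otimes\mathbb C^{16}$ that are Bell nonlocal and are instrumentally classical in both directions.*

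### A. The state

Each party holds the space

$$
(\mathbb C^2\otimes\mathbb C^5)\oplus\operatorname{span}\{|0\rangle,|1\rangle,\dots,|5\rangle\}.
$$

We call $|0\rangle$ the *blank* and $|1\rangle,\dots,|5\rangle$ the *flags*. In $\mathbb C^5$, choose a unit vector $e$ and linearly independent unit vectors $h_1,\dots,h_5$ with $|\langle h_j|e\rangle|^2\ge0.99$. Define

$$
\Pi_j=\mathbb 1_2\otimes(\mathbb 1_5-|h_j\rangle\langle h_j|),\qquad \tau_j=\Pi_j+|0\rangle\langle0|.
$$

A hat means that each qubit is accompanied by $|e\rangle\langle e|$. Let $\psi=\frac45|\Phi^+\rangle\langle\Phi^+|+\frac1{20}\mathbb 1$, a two-qubit state that wins the CHSH game with probability $w=\frac12+\frac{\sqrt2}5$. Up to normalization, our state is

$$
\rho_t=\sum_{j=1}^5\big(|j\rangle\langle j|\otimes\tau_j+\tau_j\otimes|j\rangle\langle j|\big)+\frac{t^2}2\,\hat\psi+t^{5/2}\,\mathbb 1, \tag{4}
$$

with $t>0$ sufficiently small. It is symmetric in the two parties.

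Diluting an entangled state with flags is a familiar way to make it local [18]. Here the flags leave it nonlocal, because each flag excludes an outcome of the other party, much as in [19]. In the instrumental scenario, however, each outcome of Alice can have its own hidden state. She is forced into an excluded event only when at least three of these are unfavourable at once. That has probability $O(t^3)$, which the last term of (4) absorbs.

### B. Bell nonlocality

Each party has seven settings, and on every setting a flag is reported as such. Settings $0$ and $1$ perform the CHSH measurements on the qubit, with the blank giving outcome $0$. The other five are *tests*: test $j$ reports "hit" on $\mathbb 1_2\otimes|h_j\rangle\langle h_j|$ and "miss" on $\tau_j$.

Suppose that the unnormalized statistics are a positive combination of deterministic local strategies. Put $\varepsilon=t^2/2$. All weights below are stated up to $O(t^{5/2})=o(\varepsilon)$.

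Two kinds of event arise only from the last term of (4): flags on both sides, and flag $j$ on one side with a hit in test $j$ on the other. Discard every strategy that produces such an event for some pair of settings. These strategies have total weight $O(t^{5/2})$.

The remaining strategies with no flag at the settings $(0,0)$ have weight $\varepsilon$. Suppose that in one of them Alice reports flag $j$ on some other setting. Then in test $j$ Bob can report neither a flag nor a hit, so he reports a miss. But the event "no flag at Alice's setting $0$ and a miss in Bob's test $j$" has weight at most $\varepsilon/100$. Summing over $j$ and over both parties, the strategies that never report a flag have weight at least $0.9\,\varepsilon$.

Each of these strategies loses the CHSH game on at least one of the four pairs of settings. Yet the weight of losing without a flag, summed over the four pairs, is

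$$
4(1-w)\,\varepsilon=\big(2-\tfrac45\sqrt2\big)\,\varepsilon<0.87\,\varepsilon .
$$

Hence $\rho_t$ is Bell nonlocal for small $t$.

### C. A classical model for observations and interventions

The conditional states of $\psi$ have Bloch vectors of length at most $4/5$. They therefore lie in the convex hull of finitely many qubit states $\varphi_i$. So does the marginal $\psi_B$, and consequently

$$
g=t\sum_i\varphi_i-t^2\psi_B\ge0 .
$$

Expanding $e$ in the basis dual to the $h_j$ gives $e=\sum_l d_l$, with $d_l\perp h_j$ for $j\neq l$. For $l<m$, define

$$
H_{lm}=g\otimes|d_l+d_m\rangle\langle d_l+d_m|,\qquad H_0=3g\otimes\sum_l|d_l\rangle\langle d_l|,\qquad Z_j=2\sum_{\substack{l<m\\ l,m\ne j}}H_{lm}.
$$

Then $Z_j$ is supported on the range of $\Pi_j$. Moreover, $\sum_{l<m}H_{lm}-H_0=\hat g$ and $\sum_jZ_j=6\sum_{l<m}H_{lm}$.

Let $(Y_k)$ be the list of positive operators $t\hat\varphi_i$, $5H_{lm}$ and $H_0$. The two identities give

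$$
Y:=\sum_kY_k=\sum_jZ_j+t^2\hat\psi_B,\qquad r:=\operatorname{tr}Y=O(t). \tag{5}
$$

Define

$$
\rho'=\sum_j|j\rangle\langle j|\otimes\Big[(1-r^2)Z_j+\frac{r^2}5Y+|0\rangle\langle0|\Big]+(1-r^2)\,t^2\hat\psi .
$$

For small $t$ we have $r^2\le1/2$, $Z_j\le\Pi_j$ and $\|r^2Y\|\le r^3\le t^{5/2}/2$. It follows that

$$
\rho_t-\frac{\rho'}{2(1-r^2)}-\frac{t^{5/2}}2\,\mathbb 1 \tag{6}
$$

is a sum of positive product operators, since the terms in $\hat\psi$ cancel. It thus suffices to show that $\rho'$ is instrumentally classical.

*The hidden variable.* It has two sectors. The first has total weight $1$ and consists of independent variables $\theta_a$, one for each outcome $a$.

- With probability $\operatorname{tr}Y_k$, we set $\theta_a=k$ and $\rho_{a,\lambda}=Y_k/\operatorname{tr}Y_k$. We then call $a$ *excited*.
- With probability $1-r$, the outcome $a$ is *blank* and $\rho_{a,\lambda}=|0\rangle\langle0|$.

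The second sector is a single value of weight $4+r$, at which every $\rho_{a,\lambda}$ equals $|0\rangle\langle0|$. For each $a$, the weighted sum of the hidden states is $Y+5|0\rangle\langle0|$. By (5) this equals $\operatorname{tr}_A\rho'$, which is the interventional condition in (3).

*The target.* A POVM acts on $\rho'$ only through its outcome distributions on the five flags and its compression to $\mathbb C^2\otimes e$. By convexity, we may assume that each flag gives a definite outcome. Let $J_a$ be the set of flags giving $a$, and call $a$ *flagged* if $J_a\ne\emptyset$.

Write the conditional operators of $\psi$ as $\sigma_a=\sum_i\pi_{ai}\varphi_i$, with $\pi_{ai}\ge0$ and $\sum_{a,i}\pi_{ai}=1$. We must reproduce $R_a+|J_a|\,|0\rangle\langle0|$, where

$$
R_a=(1-r^2)\Big(\sum_{j\in J_a}Z_j+t^2\hat\sigma_a\Big)+\frac{|J_a|}5\,r^2Y,\qquad \sum_aR_a=Y .
$$

We have $R_a=\sum_k\xi_a(k)Y_k$, with

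$$
\xi_a(k)=\frac{|J_a|}5r^2+(1-r^2)\times\begin{cases}t\,\pi_{ai}&\text{for } Y_k=t\hat\varphi_i,\\[2pt] \frac25\,|J_a\setminus\{l,m\}|&\text{for } Y_k=5H_{lm},\\[2pt] 0&\text{for } Y_k=H_0.\end{cases} \tag{7}
$$

At most one outcome has three or more flags. If it exists, call it $a_0$ and put $\zeta(k)=\sum_{a\ne a_0}\xi_a(k)$. Then also $R_{a_0}=\sum_k(1-\zeta(k))Y_k$.

**Lemma 3.** *For $t$ below a threshold independent of the POVM and of the outcome set, Alice can choose an outcome as a random function of $(\theta_a)_a$ so that*

$$
P(a\text{ chosen}\,|\,\theta_a=k)=\begin{cases}\xi_a(k)&\text{if }|J_a|\le2,\\ 1-\zeta(k)&\text{if }a=a_0,\end{cases}
$$

*and so that an outcome that is both blank and unflagged is never chosen.*

The rule is given in Appendix A.

*The response.* In the first sector, Alice uses this rule. Outcome $a$ then receives $R_a+\nu_a|0\rangle\langle0|$, where $\nu_a$ is the probability that $a$ is chosen while blank. By the last clause of Lemma 3, $\nu_a\le|J_a|$. Taking traces gives $\sum_a\nu_a=1-r$.

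In the second sector, Alice outputs $a$ with probability $(|J_a|-\nu_a)/(4+r)$. These numbers are nonnegative and sum to one. The two sectors together give $R_a+|J_a|\,|0\rangle\langle0|$, which is the observational condition in (3).

Thus $\rho_t$ is instrumentally classical, and by symmetry it is so in both directions. The decomposition (6) leaves a multiple of $\mathbb 1$ to spare, and all Hermitian operators close to $\mathbb 1$ are separable [20]. The property therefore holds in a neighbourhood of $\rho_t$. Bell nonlocality is also an open condition, which proves Theorem 2. ∎

## V. Comparison with the exogenized graph

Consider models in which two confounded observed nodes share one copy of a state, and everything else is classical. We say that $G$ *detects* the state if one such model has nonclassical data. We say that $G^*$ detects it if one such model has a nonclassical $q$.

**Proposition 1.** *Let $G$ have a crossed pair. Then $G^*$ detects every Bell nonlocal state. If every crossed pair satisfies $A\to B$ or $B\to A$, then $G$ detects none of the states of Theorem 2.*

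*Proof.* For the first claim, let each node of a crossed pair take its setting from a cause that the other lacks. If that cause is an observed node, use its input. If it is a facet $F$, distribute a uniform setting to $F$ and let every member report it. By Lemma 2(i) and the maximality of $F$, the reported value in a classical model is a function of $\lambda_F$ alone. This function does not vary with an input used by the other node, because the first node reports the value without seeing that input. The settings are thus private, and any Bell violation makes $q$ nonclassical.

For the second claim, let $A$ and $B$ hold the state, and put the classical variables in the form (2). The two POVMs are then determined by the variables in $K(A)$ and $K(B)$. Suppose first that the pair is not crossed, say $K(A)\subseteq K(B)$. A seed on a common facet lets $A$ sample $a$, and lets $B$ recompute $a$ and sample $b$.

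If the pair is crossed, say $A\to B$, place the hidden variable of (3) on a common facet. Let $A$ use its response function, and let $B$ sample the outcome of its POVM on $\rho_{z_A,\lambda}$. In each entry of (1), either $z_A=o_A$ or $o_A$ is summed over. The two identities in (3) cover these two cases. ∎

The second claim applies to the instrumental and unrelated-confounders scenarios, and to every structure whose observed nodes are all joined by arrows.

## VI. Discussion

Once interventions are allowed, the search for causal structures with a quantum advantage has a complete answer. Either two confounded nodes have incomparable causes, and any CHSH-violating state gives nonclassical data, or even post-quantum resources can be simulated classically. The question can be decided equally well on $G$ or on its exogenized graph.

This equivalence does not extend to states. The correspondence between hybrid and Bell inequalities found in [9], and that between outcome communication and locality found in [11], both depend on the outcome being binary. With arbitrary measurements, the instrumental scenario detects strictly fewer states than a Bell test, even with interventions and a trusted second party.

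Theorem 1 allows interventions on any set of observed nodes, so it does not settle the purely observational problem of [6]. The Bell violation in Theorem 2 is small, and we have not optimized the dimension. It remains open how large a violation can be hidden from interventions, and which graphs detect every Bell nonlocal state.

## Appendix A: Explicit form of the selection rule

Realizing prescribed conditional selection probabilities is the reduced-form problem of auction theory [21]. We prove Lemma 3 by giving the rule explicitly.

Take $t$ small enough that $t\le\min\{4/5,(1-r)^5\}$ and $4/5+r^2\le(1-r)^4$. Equation (7) gives

$$
\sum_{a\text{ unflagged}}\max_k\xi_a(k)\le t,\qquad \frac{|J_a|}5r^2\le\xi_a(k)\le\frac45+r^2\quad(|J_a|\le2). \tag{A1}
$$

If $a_0$ exists, the other outcomes have at most two flags in total, so $\zeta(k)\le4/5+r^2$. Let $n\le5$ be the number of flagged outcomes.

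*Case 1: $a_0$ does not exist.* Then $n\ge3$, and Alice proceeds as follows.

1. If no flagged outcome is excited, she chooses among the excited unflagged outcomes, giving $a$ probability $\xi_a(\theta_a)/(1-r)^n$.
2. If exactly one flagged outcome $a$ is excited, she chooses it with probability $\big[\xi_a(\theta_a)-r^{n-1}|J_a|/5\big]/(1-r)^{n-1}$.
3. If all flagged outcomes are excited, she chooses $a$ with probability $|J_a|/5$.
4. If nothing has been chosen, some flagged outcome is blank, and she chooses one such outcome.

By (A1) and $n\ge3$, the probabilities in each step are nonnegative and sum to at most one. Given $\theta_a=k$, step 1 applies to an unflagged $a$ with probability $(1-r)^n$. For a flagged $a$, steps 2 and 3 apply with probabilities $(1-r)^{n-1}$ and $r^{n-1}$. In both cases $a$ is chosen with probability $\xi_a(k)$.

*Case 2: $a_0$ exists and $n\ge2$.* Fix another flagged outcome $a_1$.

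- If $a_0$ is blank, Alice applies steps 1 and 2, omitting the subtracted term in step 2.
- If $\theta_{a_0}=k$ and $a_1$ is blank, she chooses $a_1$ with probability $\zeta(k)/(1-r)$.
- If nothing has been chosen, she chooses $a_0$.

An excited $a\ne a_0$ can be chosen only by the first of these rules, and its conditional probability is $\xi_a(k)$ as before. Given $\theta_{a_0}=k$, the outcome $a_0$ is passed over with probability $\zeta(k)$.

*Case 3: $n=1$.* Set $\xi_a=\zeta=0$ on blanks, and let $\bar\zeta$ be the mean of $\zeta(\theta_{a_0})$. All outcomes other than $a_0$ are unflagged. So $\zeta$ vanishes except at the indices of the operators $t\hat\varphi_i$, each of which has probability $t$. Hence $\zeta(k)\le\bar\zeta/t$.

If $\bar\zeta=0$, Alice always chooses $a_0$. Otherwise she chooses $a\ne a_0$ with probability

$$
\xi_a(\theta_a)\,\zeta(\theta_{a_0})/\bar\zeta ,
$$

and $a_0$ with the remaining probability. By (A1), the displayed probabilities sum to at most one. Averaging over $\theta_{a_0}$ shows that $a$ is chosen with conditional probability $\xi_a(k)$. Averaging over the other variables shows that $a_0$ is passed over with conditional probability $\zeta(k)$.

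None of the three rules ever chooses a blank unflagged outcome. ∎
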